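\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Efficient testing with finitely many transformations from an infinite group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the null hypothesis is invariance under a non-compact group, as for stationarity or infinite exchangeability, there is no uniform distribution from which to draw transformations. An exact test can still be based on any finite subset of the group. We determine how much power this costs. For every group and every alternative, $w$ well-chosen transformations do as well, up to an arbitrarily small error, as the classical efficiency bound $e_w$ for Monte Carlo tests. If the transformations must be chosen without knowledge of the alternative, there is a dichotomy. For stationarity on a countably infinite group, the best worst-case efficiency is exactly $e_w$ if the group has Kazhdan's property (T). Otherwise it is exactly the level $\alpha$, which can be achieved by ignoring the data. For infinite exchangeable sequences and arrays we give an explicit scheme, consisting of two staggered block shuffles, whose worst-case efficiency is arbitrarily close to $e_w$.
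\end{abstract}

\section{Introduction}

A permutation test compares the data with transformed copies of the data. It is exact when the null distribution is invariant under a finite group and all transformations in the group are used \citep{hoeffding}. It is also optimal: against any given alternative, the likelihood as test statistic yields the most powerful test of invariance \citep{lehmannstein}. \citet{koning} gives the corresponding theory for compact groups.

Little is lost if the whole group is replaced by a uniform sample. With $w$ transformations one retains at least the fraction
\begin{equation}\label{ew}
e_w=\frac{\E\min(B,\alpha w)}{\alpha w},\qquad B\sim\mathrm{Binomial}(w,\alpha),
\end{equation}
of the optimal power, whatever the alternative \citep{dwass,jockel}. For $\alpha=0.05$ this gives $e_{100}\approx0.83$ and $e_{1000}\approx0.945$. In general $1-e_w\le(4\alpha w)^{-1/2}$.

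These results need a uniform distribution on the group. There is none on the shifts of a time series or on the permutations of an infinite sequence. As \citet[Remark 4]{koning} notes, conditioning on the orbit of the data then breaks down as well. \citet[Section 3.3]{hg} found a way to keep exactness. They take any finite subset $G^*$ of the group, draw $h$ uniformly from $G^*$, and use the transformations in $G^*h^{-1}$. They point out that this makes permutation testing possible for infinite groups.

This raises a question that does not seem to have been considered. Can a finite subset do for an infinite group what a uniform sample does for a finite one? \citet{ramdas} extend the construction to arbitrary distributions on the symmetric group and prove validity. \citet{kimkim} determine when that extension has optimal local power for the difference in means. Other results on power concern finite or compact groups as well \citep{dobriban,kh}. For shifts, \citet{harris} bounds the level of a related test.

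We answer the question in three steps. First, for every group, tests based on finite subsets come arbitrarily close to the most powerful test of invariance, and the bound \eqref{ew} remains valid (Theorem \ref{complete}). No compactness, amenability or domination is assumed. Second, we ask whether one sampling scheme can serve all alternatives. For stationarity on a countably infinite group we compute the best worst-case efficiency exactly. It is $e_w$ or $\alpha$, according to whether or not the group has property (T) (Theorem \ref{dichotomy}). Third, we construct an explicit substitute for a uniform random permutation of $\mathbb{N}$ (Theorem \ref{shuffle}).

Several tools come from ergodic theory. That a measure with no invariant part can be moved away from itself is the idea behind weakly wandering sets \citep{hajianito}. Property (T) has been characterized through almost invariant sets by \citet{connesweiss} and through entropy by \citet{bht}. Our least favourable alternatives use the nonsingular Gaussian actions of \citet{aim}.

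Section \ref{secfixed} treats transformations that are chosen for a given alternative. Section \ref{secrandom} treats sampling schemes and their worst-case efficiency. Section \ref{secapp} applies the results to stationarity and exchangeability.

\section{Fixed transformations}\label{secfixed}

\subsection{Tests based on a finite subset}

The data $X$ take values in a measurable space $\cX$, and $G$ is any group of measurable bijections of $\cX$. For a finite measure $R$, write $|R|$ for its mass and $gR$ for its image under $g$. The null hypothesis is that the distribution of $X$ lies in
$$\cP=\{P:\ |P|=1\text{ and }gP=P\text{ for all }g\in G\}.$$
Throughout, $\alpha\in(0,1)$ and $w\ge1/\alpha$ is an integer. The \emph{power envelope} at a probability distribution $Q$ is
$$\beta^*(Q)=\sup\Big\{\int\varphi\,dQ:\ 0\le\varphi\le1,\ \int\varphi\,dP\le\alpha\text{ for all }P\in\cP\Big\}.$$

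\begin{definition}\label{deftest}
Let $S=(g_1,\dots,g_w)\in G^w$. An \emph{$S$-test} is given by measurable functions $\psi_1,\dots,\psi_w:\cX\to[0,1]$ with sum $\alpha w$. It draws $J$ uniformly from $\{1,\dots,w\}$, independently of $X$, and rejects with probability $\psi_J(g_J^{-1}X)$.

The test is \emph{basic} if it arises from a statistic $T:\cX\to\mathbb{R}$ as follows. Compare $T(g_jy)$ with the $\lceil(1-\alpha)w\rceil$-th smallest of $T(g_1y),\dots,T(g_wy)$. Put $\psi_j(y)=1$ if it is larger and $\psi_j(y)=0$ if it is smaller, and divide the rest of $\alpha w$ equally among the ties.
\end{definition}

A basic test ranks $T(X)$ among the values $T(g_jg_J^{-1}X)$. It is the test of \citet{hg}, with the usual randomization at the boundary. Every $S$-test is exact, because under the null hypothesis $g_J^{-1}X$ is independent of $J$.

The power of an $S$-test at $Q$ is $w^{-1}\sum_j\int\psi_j\,d(g_j^{-1}Q)$. Let $\beta(S,Q)$ be its supremum over all $S$-tests, and $\beta_0(S,Q)$ its supremum over basic $S$-tests. Then
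$$\alpha\le\beta_0(S,Q)\le\beta(S,Q)\le\beta^*(Q).$$
We use the same definition of $\beta$ for finite measures. The Hellinger affinity of finite measures $R,R'$ with densities $f,f'$ with respect to $m$ is $\rho(R,R')=\int\sqrt{ff'}\,dm$.

\begin{lemma}\label{np}
Let $R$ be a finite measure. Let $f_j$ be the density of $g_j^{-1}R$ with respect to a common $\sigma$-finite measure $m$, and put $N_t(y)=w^{-1}\#\{j:f_j(y)>t\}$. Then
\begin{align}
\beta(S,R)&=\int_0^\infty\!\!\int\min(\alpha,N_t)\,dm\,dt\label{layer}\\
&\ge|R|-\frac{1}{2\alpha w^2}\sum_{i\ne j}\rho(g_i^{-1}R,g_j^{-1}R).\label{lower}
\end{align}
For a probability distribution $Q$,
\begin{equation}\label{upper}
\beta(S,Q)\le\alpha+\max_jd_{\mathrm{TV}}(g_j^{-1}Q,Q).
\end{equation}
\end{lemma}

\begin{proof}
The power equals $\int_0^\infty\int w^{-1}\sum_j\psi_j\one\{f_j>t\}\,dm\,dt$. The integrand is at most $\min(\alpha,N_t)$. Equality holds for all $t$ if the total $\alpha w$ is assigned to the largest $f_j(y)$. This proves \eqref{layer}.

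Put $k=\alpha w\ge1$. For integers $n\ge0$ we have $\min(k,n)\ge n-n(n-1)/(2k)$. This is clear if $n\le k$. If $n>k$, then $n\ge2$ and $2k(n-k)\le n^2/2\le n(n-1)$. Take $n=wN_t$ and integrate. The integral of $n$ is $w|R|$, and that of $n(n-1)$ is $\sum_{i\ne j}\int\min(f_i,f_j)\,dm$. Since $\min(f_i,f_j)\le\sqrt{f_if_j}$, we obtain \eqref{lower}.

Finally, \eqref{upper} follows from $w^{-1}\sum_j\int\psi_j\,dQ=\alpha$.
\end{proof}

If $R$ has density $q$ with respect to a $\sigma$-finite invariant measure, then $f_j=q\circ g_j$. In that case the best $S$-test is the basic test with $T=q$. In general $f_j$ also contains a Jacobian, which is why we consider $S$-tests that are not basic.

\subsection{The power envelope}

Call a finite measure \emph{singular} if it is singular with respect to every $P\in\cP$. Every alternative can be written as
\begin{equation}\label{decomp}
Q=Q_a+Q_s,\qquad dQ_a=q\,dP,
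\end{equation}
with $P\in\cP$ and $Q_s$ singular. To see this, choose $P_n\in\cP$ such that the mass of the $P_n$-absolutely continuous part of $Q$ tends to its supremum over $\cP$. Then take the Lebesgue decomposition with respect to $P=\sum_{n\ge1}2^{-n}P_n$. If $\cP$ is empty, then $Q=Q_s$ and all terms involving $P$ are omitted below.

Let $\cI$ be the $\sigma$-algebra of sets $I$ with $P(I\triangle gI)=0$ for all $g\in G$. Then $E_P(\cdot\mid\cI)$ is the orthogonal projection of $L^2(P)$ onto the vectors fixed by $G$. Put
$$a_t=P(q>t\mid\cI),\qquad b=\int_0^\infty E_P\min(\alpha,a_t)\,dt.$$

\begin{theorem}\label{complete}
For every group $G$, every $Q$ and every decomposition \eqref{decomp}, we have $\beta^*(Q)=b+|Q_s|$ and
$$\sup_{S\in G^w}\beta_0(S,Q)\ge e_w\,\beta^*(Q).$$
If $G$ is infinite, the inequality also holds with the supremum restricted to vectors $S$ with distinct entries.
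\end{theorem}

Since $e_w\to1$, no valid test of invariance is more powerful than the supremum over tests based on finite subsets. The proof starts by separating the two parts of $Q$.

\begin{lemma}\label{split}
Write $\rho_{ij}=\rho(g_i^{-1}Q_s,g_j^{-1}Q_s)$. Then $\beta(S,Q)=\beta(S,Q_a)+\beta(S,Q_s)$ and
$$\beta_0(S,Q)\ge\beta(S,Q_a)+|Q_s|-\sum_{i\ne j}\rho_{ij}.$$
\end{lemma}

\begin{proof}
Choose a set $C$ with $P(C)=1$ and $Q_s(C)=0$. By intersecting its images under the countable group generated by $g_1,\dots,g_w$, we may assume that $g_jC=C$ for all $j$. The $\psi_j$ can be chosen separately on $C$ and on its complement, which gives the first claim.

Let $R=\sum_{i\ne j}g_jg_i^{-1}Q_s$, and let $A$ be the set where the density of $Q_s$ exceeds that of $R$. Then
$$Q_s(A^c)+R(A)=\int\min(dQ_s,dR)\le\sum_{i\ne j}\rho(Q_s,g_jg_i^{-1}Q_s)=\sum_{i\ne j}\rho_{ij}.$$
Take $T=q$ on $C$ and $T=\one_A$ outside $C$. The contribution of $Q_a$ to the power is $\beta(S,Q_a)$. At a point $x\notin C$ the test rejects with certainty if $x\in A$ and $g_jg_i^{-1}x\notin A$ for all $i\ne j$, since $\alpha w\ge1$. The points where this condition fails have $Q_s$-measure at most $Q_s(A^c)+R(A)$.
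\end{proof}

We need two standard facts. The first is the mean ergodic theorem of \citet{ab}. If a group acts by linear isometries on a Hilbert space, then the projection of a vector onto the fixed vectors lies in the closed convex hull of its orbit.

The second is the existence of the real Hilbert space $\cH$ of half-densities \citep{nelson}. Its elements are written $f\sqrt m$, with $m$ a finite measure and $f\in L^2(m)$. Here $f\sqrt m$ is identified with $f\sqrt{dm/dm'}\sqrt{m'}$ whenever $m\ll m'$. Any countable set of elements lies in a single $L^2(m)$, where sums and inner products are computed. In particular $\langle\sqrt R,\sqrt{R'}\rangle=\rho(R,R')$. The group acts isometrically by $g(f\sqrt m)=(f\circ g^{-1})\sqrt{gm}$. If $f\sqrt m$ is fixed by $G$, then $f^2m$ is a finite invariant measure. Hence
\begin{equation}\label{orth}
\sqrt R\text{ is orthogonal to all fixed vectors whenever }R\text{ is singular.}
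\end{equation}

\begin{proof}[Proof of Theorem \ref{complete}]
Let $\varphi$ be a test of level $\alpha$. For $I\in\cI$ with $P(I)>0$ we have $P(\cdot\mid I)\in\cP$. Hence $E_P(\varphi\mid\cI)\le\alpha$, and so $E_P(\varphi\one\{q>t\}\mid\cI)\le\min(\alpha,a_t)$. Integration gives $\int\varphi\,dQ_a\le b$. Thus $\beta^*(Q)\le b+|Q_s|$.

For a distribution $\mu$ on $G$ define
$$a_t^\mu(y)=\mu\{g:q(gy)>t\},\qquad\rho_\mu(R)=\iint\rho(g^{-1}R,h^{-1}R)\,d\mu(g)\,d\mu(h).$$
Draw the entries of $S$ independently from $\mu$. In \eqref{layer}, with $R=Q_a$ and $m=P$, the variable $wN_t(y)$ is then binomial with success probability $a_t^\mu(y)$. The function $a\mapsto\E\min\{\alpha,\mathrm{Binomial}(w,a)/w\}$ is increasing and concave, since it is a Bernstein polynomial of such a function. It equals $0$ at $0$ and $\alpha e_w$ at $\alpha$, so it is at least $e_w\min(\alpha,a)$. Therefore
\begin{equation}\label{binom}
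\E\beta(S,Q_a)\ge e_w\int_0^\infty E_P\min(\alpha,a_t^\mu)\,dt.
\end{equation}

Apply the mean ergodic theorem to
$$v=\big(\one\{q(y)>t\},\sqrt{Q_s}\big)\in L^2(P\times dt)\oplus\cH,$$
where $t$ ranges over $(0,\infty)$ and $G$ does not act on $t$. By \eqref{orth}, the projection of $v$ onto the fixed vectors is $(a_t,0)$. So there are finitely supported $\mu_n$ with $a_t^{\mu_n}\to a_t$ in $L^2(P\times dt)$ and $\rho_{\mu_n}(Q_s)\to0$. Let $S_n$ have independent entries from $\mu_n$. Lemma \ref{split}, \eqref{binom} and Fatou's lemma give
$$\liminf_n\E\beta_0(S_n,Q)\ge e_wb+|Q_s|\ge e_w(b+|Q_s|).$$
This proves the inequality in the theorem. Since $\beta^*\ge\beta_0$, letting $w\to\infty$ proves the formula for $\beta^*(Q)$.

If $G$ is infinite, give $v$ the third component $\one_{\{id\}}\in\ell^2(G)$. Its projection is zero, so $\sum_g\mu_n(g)^2\to0$. The entries of $S_n$ are then distinct with probability tending to one.
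\end{proof}

For countable $G$ the sequence $\mu_n$ need not depend on $Q$. Take the convolution powers of a symmetric distribution with full support and mass at least $1/2$ at the identity. Its averaging operator is positive semidefinite and has the same fixed vectors as $G$, so its powers converge strongly to the projection. How large $n$ must be may still depend on $Q$. This is the subject of the next section.

\section{Random transformations}\label{secrandom}

From now on $S$ may be random, independently of $X$ and $J$. The test may depend on $S$ and on the alternative, so the best power is $\E\beta(S,Q)$. The distribution of $S$ is not allowed to depend on the alternative.

All distributions on $G$ that we use are discrete, except in Section \ref{secexch}. There the action is jointly measurable and the $\sigma$-algebra of $\cX$ is countably generated. Hence $\beta$ and $\beta_0$ are suprema over a fixed countable family of simple functions, and $\rho$ is a limit over finite partitions. All are therefore measurable in $S$.

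\subsection{Comparison with Monte Carlo tests}

The following definition measures how well a distribution on $G$ imitates a uniform one.

\begin{definition}\label{defgap}
A distribution $\mu$ on $G$ has \emph{spectral bound} $\lambda$ if
\begin{enumerate}
\item[(A)] $\big\|\int f\circ g\,d\mu(g)-E_P(f\mid\cI)\big\|\le\lambda\|f\|$ for all $P\in\cP$ and $f\in L^2(P)$;
\item[(B)] $\rho_\mu(R)\le\lambda^2|R|$ for all singular $R$.
\end{enumerate}
\end{definition}

The uniform distribution on a finite group has spectral bound $0$. The next theorem therefore contains the classical bound \eqref{ew}.

\begin{theorem}\label{spectral}
Suppose that $\mu$ has spectral bound $\lambda$, and let $Q$ be any alternative.
\begin{enumerate}
\item[(i)] If $\mu$ is the empirical distribution of the entries of a fixed $S$, then
$$\beta(S,Q)\ge(1-\lambda/\sqrt\alpha)\,\beta^*(Q).$$
\item[(ii)] If the entries of $S$ are drawn independently from $\mu$, then
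\begin{align*}
\E\beta(S,Q)&\ge e_w(1-\lambda/\sqrt\alpha)\,\beta^*(Q),\\
\E\beta_0(S,Q)&\ge(e_w-\lambda/\sqrt\alpha-w^2\lambda^2)\,\beta^*(Q).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\lambda<\sqrt\alpha$. Put $\delta=\lambda/(2\sqrt\alpha)$. By invariance, $E_P(a_t^\mu\mid\cI)=a_t$. Applying (A) to $f=\one_I\one\{q>t\}$ for all $I\in\cI$ shows that
$$E_P\{(a_t^\mu-a_t)^2\mid\cI\}\le\lambda^2a_t=4\delta^2\alpha a_t.$$
Write $c=\min(\alpha,a_t)$ and $\Delta=|a_t-\alpha|$, so that $\alpha a_t=c(c+\Delta)$. Since $\delta\le1$,
$$E_P\big(|a_t^\mu-\alpha|\;\big|\;\cI\big)\le\{\Delta^2+4\delta^2c(c+\Delta)\}^{1/2}\le\Delta+2\delta c.$$
Using $2\min(x,y)=x+y-|x-y|$, we get $E_P\{\min(\alpha,a_t^\mu)\mid\cI\}\ge(1-\delta)c$. Hence
$$\int_0^\infty E_P\min(\alpha,a_t^\mu)\,dt\ge(1-\delta)b.$$
In case (i) the left side equals $\beta(S,Q_a)$, by \eqref{layer}. In case (ii) we obtain $\E\beta(S,Q_a)\ge e_w(1-\delta)b$ from \eqref{binom}.

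In both cases (B) gives $\E\sum_{i\ne j}\rho_{ij}\le w^2\lambda^2|Q_s|$. By \eqref{lower},
$$\E\beta(S,Q_s)\ge\Big(1-\frac{\lambda^2}{2\alpha}\Big)|Q_s|\ge(1-\delta)|Q_s|.$$
All three claims now follow from Lemma \ref{split} and the identity $\beta^*(Q)=b+|Q_s|$.
\end{proof}

So far the test has been tailored to a simple alternative. Because the bound in (i) is uniform, it extends to every dominated composite alternative.

\begin{proposition}\label{composite}
Let $S$ be as in Theorem \ref{spectral}(i). Let $\varphi$ be any test of level $\alpha$ and $m$ any $\sigma$-finite measure. There is a single $S$-test whose rejection probability given $X=x$ is at least $(1-\lambda/\sqrt\alpha)\varphi(x)$ for $m$-almost all $x$.
\end{proposition}

\begin{proof}
We may assume that $m$ is finite and that $c=1-\lambda/\sqrt\alpha$ is positive. Put $m'=\sum_jg_j^{-1}m$. The $S$-tests form a weakly compact convex subset of $L^2(m')^w$. The rejection probability $\varphi_\psi=w^{-1}\sum_j\psi_j\circ g_j^{-1}\in L^2(m)$ is a bounded linear function of $\psi$. So the functions in $L^2(m)$ that lie below some $\varphi_\psi$ form a closed convex set.

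Suppose that $c\varphi$ is not in this set. Then there is an $f\in L^2(m)$ that separates the two, and $f$ is necessarily nonnegative and nonzero. Thus
$$\sup_\psi\int\varphi_\psi f\,dm<c\int\varphi f\,dm.$$
This contradicts Theorem \ref{spectral}(i) for $dQ\propto f\,dm$.
\end{proof}

\subsection{Worst-case efficiency}

Define the \emph{maximin efficiency} of $w$ transformations as
$$V_w=\sup\,\inf_Q\frac{\E\beta(S,Q)}{\beta^*(Q)},$$
where the supremum is over all distributions of $S$ on $G^w$. The entries may be dependent. Clearly $V_w\ge\alpha$. We first show that $e_w$ cannot be exceeded, even if $S$ is allowed to depend on $Q$. In particular, the constant in Theorem \ref{complete} is sharp.

\begin{proposition}\label{sharp}
Let $\cX=\mathbb{R}^\Lambda$ with $\Lambda$ countably infinite, and let $G$ act by permuting coordinates. Suppose that every finite subset of $\Lambda$ is disjoint from one of its images under $G$. Then there is a $Q$ with $\beta^*(Q)=1$ and $\beta(S,Q)\le e_w$ for all $S\in G^w$.
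\end{proposition}

\begin{proof}
If the coordinates are independent and identically distributed under $P$, then $\cI$ is trivial. Indeed, an invariant event can be approximated by an event that depends on finitely many coordinates, and such an event is independent of one of its images.

Let the coordinates be Bernoulli$(\alpha)$ under $P$. Fix $i\in\Lambda$ and take $q(x)=\one\{x_i=1\}/\alpha$. Then $a_t=\alpha$ for $t<1/\alpha$, so $\beta^*(Q)=1$ by Theorem \ref{complete}. By \eqref{layer},
$$\beta(S,Q)=\alpha^{-1}E_P\min\Big(\alpha,\ w^{-1}\sum_jX_{g_j^{-1}i}\Big).$$
This equals $e_w$ if the indices $g_j^{-1}i$ are distinct.

Otherwise, take independent Bernoulli$(\alpha)$ variables $Z_1,\dots,Z_w$, and group the $j$ according to the value of $g_j^{-1}i$. In each class, replace all $Z_j$ by the value of one uniformly chosen member. The resulting sum is distributed as $\sum_jX_{g_j^{-1}i}$, and its conditional mean given $Z_1,\dots,Z_w$ is $\sum_jZ_j$. Jensen's inequality gives $\beta(S,Q)\le e_w$.
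\end{proof}

A countable group $G$ has \emph{property (T)} if there are a finite set $K=K^{-1}\subset G$ and a $\kappa>0$ with the following property. Whenever $G$ acts by linear isometries on a real Hilbert space without nonzero fixed vectors, $\max_{g\in K}\|gv-v\|\ge\kappa\|v\|$ for all $v$. Finite groups and $SL_d(\mathbb{Z})$ with $d\ge3$ have this property. Infinite amenable groups, such as $\mathbb{Z}^d$, and nontrivial free groups do not. We use the following part of the Delorme--Guichardet theorem \citep[Chapter 2]{bhv}: a countable group without property (T) acts by affine isometries, with unbounded orbits, on a real Hilbert space.

\begin{theorem}\label{dichotomy}
Let $G$ be countably infinite.
\begin{enumerate}
\item[(i)] Suppose that $G$ has property (T), and let $\varepsilon>0$. There is a distribution of $S$ on $G^w$ such that $\E\beta_0(S,Q)\ge(e_w-\varepsilon)\beta^*(Q)$ for every action of $G$ and every $Q$. There is also a fixed finite vector $S$ such that $\beta(S,Q)\ge(1-\varepsilon)\beta^*(Q)$ for every action and every $Q$.
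\item[(ii)] Let $\cX=\mathbb{R}^G$ and $(gx)_h=x_{g^{-1}h}$, so that the null hypothesis is stationarity. Then
$$V_w=\begin{cases}e_w&\text{if $G$ has property (T),}\\ \alpha&\text{otherwise.}\end{cases}$$
The same values are obtained if only basic tests are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $G$ has property (T). Let $\nu$ be the equal mixture of the point mass at the identity and the uniform distribution on $K$. In any representation by linear isometries, its averaging operator $M$ is self-adjoint and positive semidefinite. For $v$ orthogonal to the fixed vectors,
$$\langle v-Mv,v\rangle=\frac1{4\#K}\sum_{g\in K}\|gv-v\|^2\ge\frac{\kappa^2}{4\#K}\|v\|^2.$$
Apply this to $L^2(P)$ and, using \eqref{orth}, to $\cH$. It follows that the $n$-fold convolution of $\nu$ has spectral bound $\{1-\kappa^2/(4\#K)\}^n$. This convolution is also the empirical distribution of a vector of length $(2\#K)^n$. Theorem \ref{spectral} with $n$ large proves (i). Together with Proposition \ref{sharp}, this proves the first case of (ii).

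Now suppose that $G$ does not have property (T). Then there is an affine isometric action $\xi\mapsto\pi(g)\xi+c(g)$ on a real Hilbert space $H$, with $\pi(g)$ linear and $c$ unbounded. We may replace $H$ by the closed span of $c(G)$, which is separable. For every $s>0$, the formula $g\cdot\xi=\pi(g)\xi+s\,c(g)$ also defines an action.

Let $(u_n)$ be an orthonormal basis of $H$. Let $W$ be a centred Gaussian process on $H$ with covariance $\langle\cdot,\cdot\rangle$. For $\xi\in H$ define a random field by
$$X^\xi_h=\big(W(\pi(h)u_n)+\langle h^{-1}\cdot\xi,u_n\rangle\big)_n,\qquad h\in G.$$
Code each of these sequences as a real number by a fixed Borel injection, and let $Q_\xi$ be the resulting distribution on $\mathbb{R}^G$. Since $W\circ\pi(g)^{-1}$ has the same distribution as $W$, we have $gQ_\xi=Q_{g\cdot\xi}$.

Note that $\langle h^{-1}\cdot\xi,u_n\rangle=\langle\xi,\pi(h)u_n\rangle+\langle h^{-1}\cdot0,u_n\rangle$. So $X^\xi$ is a function, not depending on $\xi$, of the shifted process $W+\langle\xi,\cdot\rangle$. Conversely, $X^\xi_{id}$ lists all coordinates of that process. The affinity is therefore that of a Gaussian shift, $\rho(Q_\xi,Q_\eta)=\exp(-\|\xi-\eta\|^2/8)$. For $Q=Q_0$ this gives
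$$\rho(g^{-1}Q,h^{-1}Q)=\exp\{-s^2\|c(g^{-1})-c(h^{-1})\|^2/8\}.$$

Since $c$ is unbounded, we can choose $g_1,\dots,g_w$ such that the points $c(g_j^{-1})$ are arbitrarily far apart. By \eqref{lower}, $\beta^*(Q)=1$ for every $s>0$. On the other hand, \eqref{upper} and $d_{\mathrm{TV}}\le(1-\rho^2)^{1/2}$ show that $\beta(S,Q)\to\alpha$ as $s\downarrow0$ for each fixed $S$. By dominated convergence, $\E\beta(S,Q)\to\alpha$ for every distribution of $S$. As $\alpha\le\beta_0\le\beta$, the second case of (ii) follows.
\end{proof}

\section{Applications}\label{secapp}

\subsection{Stationarity}

For time series and lattice fields, Theorem \ref{complete} shows that shift tests can approach the power of any valid test of stationarity. Theorem \ref{dichotomy} shows that no choice of shifts, fixed or random, does so for all alternatives.

For $G=\mathbb{Z}$ the alternative in the proof can be taken to be a slow trend with a random intercept, $X_h=Z+sh$ with $Z$ standard normal. The test that rejects when $X_h\to\infty$ has level $0$ and power $1$. By \eqref{upper}, a test based on shifts of size at most $n$ has power at most $\alpha+sn/\sqrt{2\pi}$.

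\subsection{Exchangeability}\label{secexch}

Let $\cX=\mathbb{R}^{\mathbb{N}^d}$, and let $G$ be the group of all permutations of $\mathbb{N}=\{1,2,\dots\}$, applied to the $d$ indices simultaneously. The null hypothesis is infinite exchangeability of a sequence if $d=1$, and joint exchangeability of a matrix or network if $d=2$. Write $[n]=\{1,\dots,n\}$, and let $\Sym(B)$ be the group of permutations that fix every point outside $B$.

The same hypothesis is obtained from the permutations that move only finitely many indices. These are the obvious ones to sample, but they do not suffice.

\begin{proposition}\label{levy}
Suppose that with probability one each entry $g$ of $S$ satisfies $g(i)/i\to1$ as $i\to\infty$. Then $\inf_Q\E\beta(S,Q)/\beta^*(Q)=\alpha$.
\end{proposition}

\begin{proof}
Under $P$ let all coordinates be independent standard normal. Obtain $Q$ by adding $\theta/\sqrt n$ to the coordinates $(i,\dots,i)$ with $i\le n$. Since $\cI$ is trivial, Theorem \ref{complete} shows that $\beta^*(Q)$ is the Neyman--Pearson power for testing $P$ against $Q$. This does not depend on $n$ and tends to one as $\theta\to\infty$.

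The squared distance between the means of $g^{-1}Q$ and $Q$ is $2\theta^2\#\{i\le n:g(i)>n\}/n$, which tends to zero as $n\to\infty$. By \eqref{upper} and dominated convergence, $\E\beta(S,Q)\to\alpha$ for each $\theta$.
\end{proof}

It is enough, however, to move indices by a bounded factor. Fix an integer $r\ge2$ and define the blocks
$$B_0=[r],\qquad B_j=[r^{j+1}]\setminus[r^{j-1}],\quad j\ge1.$$
The even blocks partition $\mathbb{N}$, and the odd blocks partition $\mathbb{N}\setminus\{1\}$. Let $\sigma$ shuffle each even block uniformly, let $\tau$ shuffle each odd block uniformly, and let all these shuffles be independent. Thus $\sigma$ and $\tau$ are uniform on the compact groups $K_0=\prod_{j\text{ even}}\Sym(B_j)$ and $K_1=\prod_{j\text{ odd}}\Sym(B_j)$. Let $\mu_r$ be the distribution of $\sigma\tau$.

\begin{theorem}\label{shuffle}
The distribution $\mu_r$ has spectral bound $2/\sqrt r$. If the entries of $S$ are drawn independently from $\mu_r$, then for every $Q$,
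$$\E\beta(S,Q)\ge e_w\Big(1-\frac2{\sqrt{\alpha r}}\Big)\beta^*(Q).$$
For testing exchangeability $V_w=e_w$, also if only basic tests are allowed.
\end{theorem}

With the topology of pointwise convergence, $G$ has property (T) for continuous representations \citep{tsankov}. That does not imply the theorem, because the action on $\cH$, which governs the singular alternatives, is not continuous.

We need two lemmas on finite symmetric groups. In both, the group acts by linear isometries on a Hilbert space, and $\Pi_B$ is the orthogonal projection onto the vectors fixed by $\Sym(B)$. The first lemma rests on a classical computation for inclusion matrices, which we recall.

\begin{lemma}\label{overlap}
For $1\le k<l<n$ and any such action of $\Sym([n])$,
$$\|\Pi_{[l]}\Pi_{[n]\setminus[k]}-\Pi_{[n]}\|^2\le k/l.$$
\end{lemma}

\begin{proof}
Every irreducible representation occurs in the regular one, so it suffices to consider right translation of functions of a uniform permutation $\omega$ of $[n]$. Let $f$ have mean zero and be fixed by $\Sym([n]\setminus[k])$. Then $f$ is a function of $(\omega(1),\dots,\omega(k))$, and we must show that $\|\Pi_{[l]}f\|^2\le(k/l)\|f\|^2$. After replacing $f$ by $\Pi_{[k]}f$, we may assume that it depends only on the set $\omega([k])$. Then $\Pi_{[l]}f$ is the average of $f$ over the $k$-subsets of $\omega([l])$.

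For a function $f$ on the $j$-subsets of $[n]$, define $U_jf(A)=\sum_{i\in A}f(A\setminus\{i\})$ on the $(j+1)$-subsets. With respect to counting measure,
$$U_j^*U_j=U_{j-1}U_{j-1}^*+(n-2j)\,\mathrm{Id}.$$
These operators preserve the functions with sum zero, and $U_0^*$ annihilates them. By induction, the squared norm of $U_j$ on such functions is at most $\sum_{i=1}^j(n-2i)=j(n-j-1)$. With respect to the uniform distributions, the average $U_j/(j+1)$ therefore has squared norm at most
$$\frac{j(n-j-1)}{(j+1)^2}\cdot\frac{j+1}{n-j}\le\frac j{j+1}$$
on functions with mean zero. The product over $j=k,\dots,l-1$ is $k/l$.
\end{proof}

The proof of the second lemma is a form of the martingale method for spectral gaps \citep{nachtergaele}.

\begin{lemma}\label{angle}
Let $n=r^L$ with $L\ge1$, and consider any such action of $\Sym([n])$. Let $M_i$ be the projection onto the vectors fixed by $K_i\cap\Sym([n])$. Then $\|M_1M_0-\Pi_{[n]}\|\le2/\sqrt r$.
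\end{lemma}

\begin{proof}
Put $F_{-1}=\mathrm{Id}$ and $F_j=\Pi_{[r^j]}$ for $0\le j\le L$. Let $D_j=F_j-F_{j+1}$. Then $D_{-1}=0$, and $D_0,\dots,D_{L-1}$ are mutually orthogonal projections with sum $\mathrm{Id}-\Pi_{[n]}$.

Let $0\le j<L$. The operator $D_j\Pi_{B_j}=F_j\Pi_{B_j}-F_{j+1}$ is zero for $j=0$, and has norm at most $r^{-1/2}$ for $j\ge1$ by Lemma \ref{overlap}. Moreover, $\Pi_{B_j}$ commutes with $F_{j-1}$ and $F_{j+1}$, and hence with $D_{j-1}+D_j$. If $u$ is fixed by $\Sym(B_j)$, it follows that $D_ju=D_j\Pi_{B_j}(D_{j-1}+D_j)u$. Thus
$$\|D_ju\|^2\le r^{-1}\big(\|D_{j-1}u\|^2+\|D_ju\|^2\big).$$

Let $u$ and $v$ be unit vectors in the ranges of $M_0$ and $M_1$ respectively. Summing the last inequality gives
$$\sum_{j\text{ even}}\|D_ju\|^2\le1/r,\qquad\sum_{j\text{ odd}}\|D_jv\|^2\le1/r.$$
Apply the Cauchy--Schwarz inequality separately to the even and odd terms:
$$|\langle u-\Pi_{[n]}u,v\rangle|\le\sum_j\|D_ju\|\,\|D_jv\|\le2/\sqrt r.$$
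Since $M_1M_0-\Pi_{[n]}=M_1(\mathrm{Id}-\Pi_{[n]})M_0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shuffle}]
We verify Definition \ref{defgap}. The other claims then follow from Theorem \ref{spectral} and Proposition \ref{sharp}, letting $r\to\infty$. Note that $(\sigma\tau)^{-1}$ has the same distribution as $\tau\sigma$.

For (A), it suffices by density to consider $f\in L^2(P)$ depending on finitely many coordinates. Only finitely many blocks then affect $f\circ g$, so $\int f\circ g\,d\mu_r(g)=M_1M_0f$ for all large $n=r^L$. As $n\to\infty$, $\Pi_{[n]}$ converges strongly to the projection onto the vectors fixed by $G_0=\bigcup_n\Sym([n])$. These vectors are fixed by $G$, because each $g\in G$ agrees on any finite set with an element of $G_0$. Hence $\Pi_{[n]}f\to E_P(f\mid\cI)$, and (A) follows from Lemma \ref{angle}.

For (B), write $R_n$ for the marginal of a measure $R$ on the coordinates in $[n]^d$. We regard $\sqrt{R_n}$ as a half-density on $\mathbb{R}^{[n]^d}$, where $\Sym([n])$ acts. By martingale convergence, $\rho(R_n,R_n')\downarrow\rho(R,R')$. We first show that
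\begin{equation}\label{vanish}
\big\|\Pi_{[n]}\sqrt{R_n}\big\|\to0\quad\text{for every singular }R.
\end{equation}
The groups $G_0$ and $G$ have the same invariant measures. Given $\varepsilon>0$, \eqref{orth} and the mean ergodic theorem therefore give a finitely supported $\nu$ on $G_0$ with $\rho_\nu(R)<\varepsilon$. For large $n$ the support of $\nu$ lies in $\Sym([n])$, and then
$$\big\|\Pi_{[n]}\sqrt{R_n}\big\|^2\le\Big\|\sum_g\nu(g)\,g^{-1}\sqrt{R_n}\Big\|^2\longrightarrow\rho_\nu(R)<\varepsilon.$$
This proves \eqref{vanish}.

Now let $R$ be singular and let $n=r^L$ with $L$ even. Then $\tau$ maps $[n]$ to itself, and its restriction is uniform on $K_1\cap\Sym([n])$. Put $u_n=\E\sqrt{(\sigma R)_n}$. This is a finite average, since $(\sigma R)_n$ depends only on the restriction of $\sigma$ to $[rn]$. We have $M_0u_n=u_n$ and $\|u_n\|^2\le|R|$. Let $(\sigma',\tau')$ be an independent copy of $(\sigma,\tau)$. Then
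\begin{align*}
\rho_{\mu_r}(R)&=\E\rho(\tau\sigma R,\tau'\sigma'R)\le\E\rho\big(\tau(\sigma R)_n,\tau'(\sigma'R)_n\big)=\|M_1u_n\|^2\\
&=\|\Pi_{[n]}u_n\|^2+\|(M_1M_0-\Pi_{[n]})u_n\|^2\le\|\Pi_{[n]}u_n\|^2+4|R|/r.
\end{align*}
Finally, $\|\Pi_{[n]}u_n\|\le\E\|\Pi_{[n]}\sqrt{(\sigma R)_n}\|$. Each $\sigma R$ is singular, so the right side tends to zero by \eqref{vanish} and dominated convergence. This proves (B).
\end{proof}

The tests need not read infinitely many observations. Replace each $\psi_j$ by its conditional expectation, under $w^{-1}\sum_ig_i^{-1}Q$, given the coordinates in $[n]^d$. The result is again an $S$-test, and the loss of power tends to zero as $n\to\infty$.

There is also a less explicit solution in which $S$ is not random.

\begin{proposition}\label{fixedperm}
For every $\varepsilon>0$ there is a fixed finite vector $S$ of permutations of $\mathbb{N}$ such that $\beta(S,Q)\ge(1-\varepsilon)\beta^*(Q)$ for every $d$ and every $Q$.
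\end{proposition}

\begin{proof}
\citet[Theorem 1.2]{hullosin} prove that every countable acylindrically hyperbolic group has an action, with finite kernel, that is $k$-transitive for all $k$. The underlying set is countably infinite, so we identify it with $\mathbb{N}$. Apply this to a cocompact lattice in $Sp(2,1)$. Such a lattice is non-elementary hyperbolic, hence acylindrically hyperbolic, and it has property (T) \citep{bhv}. Its image in $G$ inherits property (T). By $k$-transitivity, the distributions invariant under this image are exactly the exchangeable ones. Now apply Theorem \ref{dichotomy}(i).
\end{proof}

\section*{Discussion}

A uniform distribution on the group is not needed for exactness, as \citet{hg} observed. By Theorem \ref{complete} it is not needed for optimal power either. What it provides is a choice of transformations that suits all alternatives at once, and for that purpose a small spectral bound is enough. Such a bound is available for exchangeability, but not for stationarity of a time series.

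As in the theory of \citet{lehmannstein}, efficiency refers here to the best test for the given transformations. The results do not guarantee power for an arbitrary preassigned statistic. We have not optimized the constant in Theorem \ref{shuffle}, which requires $r$ to be large compared with $1/\alpha$.

Two questions about a fixed vector $S$ remain open. We do not know whether Theorem \ref{dichotomy}(i) and Proposition \ref{fixedperm} hold for a fixed $S$ with basic tests only, when $Q$ is not dominated by a $\sigma$-finite invariant measure. We also do not know whether a fixed $S$ can always achieve the loss of order $w^{-1/2}$ that random sampling achieves in these settings.

\end{document}
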